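# Integrated Logistics: A 2.301-Approximation for Capacitated-Cable Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

In capacitated-cable facility location, we open facilities in an undirected network and buy cables of a single capacity $u$, so that every unit-demand client can be routed to an open facility at least total cost. Ravi and Sinha gave an algorithm whose ratio is the sum of the ratios for Steiner tree and uncapacitated facility location. This sum now stands at about 2.751, and known hardness results keep it above 2.47.

We give a deterministic polynomial time 2.301-approximation algorithm. It rests on an inequality that bounds the spanning tree cost and the routing cost together, and on a rounding procedure that chooses one set of facilities for both. With a single facility, the ratio is 2.

The same ratios hold for arbitrary splittable demands. For unsplittable demands we obtain 3.204, improving on about 4.214. We also show that the integrality gap of the undirected, unit-demand formulation of Ravi and Sinha lies between 3 and 3.091.

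## 1 Introduction

A firm that supplies many towns has to choose sites for its plants and pay for trucks between the plants and the towns. Suppose that all trucks have the same size, that a truck costs the same per mile however little it carries, and that loads can be consolidated on the way. The two decisions then interact. Towns with little demand should share trucks along a tree, while towns with much demand should lie close to a plant. Ravi and Sinha [15] modelled this as the *capacitated-cable facility location* problem (CCFL), with cables in the role of trucks.

Their algorithm solves a Steiner tree instance and an uncapacitated facility location (UFL) instance, each of which is a relaxation of CCFL, and merges the two solutions. Its analysis allows both instances to be as expensive as the optimum and as hard as possible at the same time. It also pays for facilities in both.

In this paper we reduce both losses. A minimum spanning tree can cost nearly twice as much as the optimal network only when that network's cables are nearly empty, and in that case routing is cheap. We make this trade-off precise, and then select facilities by a single linear program that accounts for the tree and the routing together.

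### 1.1 Previous work

Let $\rho_{ST}$ and $\rho_{UFL}$ be approximation ratios for Steiner tree and UFL. Ravi and Sinha [15] obtained $\rho_{ST}+\rho_{UFL}$ for CCFL, and $\rho_{ST}+2\rho_{UFL}$ for unsplittable demands. To our knowledge these are still the best guarantees; see also the recent account in [14]. They extend the single-sink ratios $\rho_{ST}+1$ and $\rho_{ST}+2$ of Hassin, Ravi and Salman [11].

Both ingredients have improved. For Steiner tree, the ratio $\ln 4+\epsilon$ of Byrka, Grandoni, Rothvoß and Sanità [5] was recently lowered to 1.288 by Li, Zeng, Zhang and Zhang [12]. For UFL, Li [13] obtained 1.488, and $1.463\ldots+\epsilon$ is now attainable (see [10] and the discussion there). Other recent work treats variants of CCFL. Nematollahi and Vaz [14] give approximation schemes on trees. Zhao and Xiao give constant factors for hard facility capacities [18] and for several cable types [19].

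We use a number of earlier ideas.

- The step that turns a tree into a feasible network is from [11, 15].
- Our lower bound is a moat-packing argument in the style of [2, 8]. In vehicle routing, the interplay between connectivity bounds and routing bounds has been exploited in [3, 17].
- Zhao and Xiao [19] also choose facilities by minimizing an upper bound on network cost derived from spanning trees on clients. Their bound is different from ours and gives a ratio of 174 for several cable types.
- Our Cluster phase is the rounding of Chudak and Shmoys [7] in the scaled form of Byrka and Aardal [4]. The order in which centers are chosen and the factor $1+2e^{-\gamma}$ are as in [4].
- Our Tree phase uses pipage rounding [1, 16].

### 1.2 Our results

Our main result (Theorem 1) is a deterministic 2.301-approximation for CCFL. The table lists it with its companions. All entries concern undirected networks, one cable type and uncapacitated facilities. The earlier ratios are evaluated with the best current subroutines.

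| Version | Earlier ratio | This paper |
|---|---|---|
| Unit or splittable demands | $\approx 2.751$ [15] | **2.301** |
| Unsplittable demands | $\approx 4.214$ [15] | **3.204** |
| One facility, unit or splittable demands | $2.288$ [11] | **2** |
| One facility, unsplittable demands | $3.288$ [11] | **3** |

There are two new ingredients. The first (Lemma 2) says that, for the facilities opened by any solution, the spanning tree cost and the routing cost add up to at most twice the solution's cable cost. The second (Lemmas 4–6) rounds a fractional choice of facilities. For any rational $\gamma\ge 2.3$, it loses a factor $\gamma$ on opening cost, $1+e^{-\gamma}$ on tree cost and $1+2e^{-\gamma}$ on routing cost. Together they give the ratio $\max\{\gamma,\,2+3e^{-\gamma}\}$.

Ravi and Sinha also bounded the integrality gap of their formulation by the sum of the gaps for Steiner tree and UFL. That sum was 5 at the time, is at most 3.488 by [13], and cannot fall below 3.46. In Section 2.6 we place the gap between 3 and 3.091.

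## 2 The capacitated-cable facility location problem

### 2.1 Problem definition

An instance consists of a connected undirected graph $G=(V,E)$ with edge costs $c_e\ge0$, a nonempty set $D$ of clients located at vertices, a nonempty set $\mathcal F\subseteq V$ of facilities with opening costs $\phi_j\ge0$, and a positive integer $u$. Several clients may share a vertex.

A solution opens a set $O\subseteq\mathcal F$ and installs an integer number $z_e\ge 0$ of cables on each edge $e$. It routes one unit from each client to $O$, with at most $uz_e$ units in total on $e$. Its cost is $\phi(O)+\sum_e c_ez_e$, and we call the second term its *cable cost*.

We write $w_i$ for the demand of client $i$ divided by $u$. Thus $w_i=1/u$ for now, but Sections 2.3–2.5 use only that $uw_i$ is a positive integer.

Let $d$ denote shortest-path distance and $\delta(S)$ the set of edges with exactly one end in $S$. For a vector $x$ we write $x(S)=\sum_{s\in S}x_s$, and for a number $a$ we write $a^+=\max\{a,0\}$. For a client or set of clients $K$, let
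$$B(K,t)=\{j\in\mathcal F: d(j,K)\le t\}.$$
Join two clients whenever their distance is at most $t$, and let $\mathcal K_t$ be the resulting partition of $D$ into connected components.

### 2.2 Hardness and relation to other problems

CCFL is UFL when $u=1$. It is the Steiner tree problem when there is one free facility and $u\ge|D|$. Under standard complexity assumptions, UFL cannot be approximated within 1.463 [9], and Steiner tree cannot be approximated within $96/95$ [6]. The first bound therefore applies to CCFL. Moreover, under the same assumptions $\rho_{ST}+\rho_{UFL}>2.47$, so better subroutines alone cannot bring the guarantee of [15] down to ours.

### 2.3 Lower bounds

For a nonempty $A\subseteq\mathcal F$, define the *routing cost*
$$\mathrm{rad}(A)=\sum_{i\in D}w_i\,d(i,A).$$
Consider also the complete graph on $D$ and a new root $r$, in which edge $ii'$ costs $d(i,i')$ and edge $ir$ costs $d(i,A)$. The *tree cost* $\mathrm{mst}(A)$ is the cost of a minimum spanning tree of this graph. By Kruskal's algorithm, that tree has one edge of cost more than $t$ for each $K\in\mathcal K_t$ with $d(K,A)>t$. Hence
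$$\mathrm{mst}(A)=\int_0^\infty \big|\{K\in\mathcal K_t: d(K,A)>t\}\big|\,dt. \tag{1}$$

We first record a packing property. Fix $O\subseteq\mathcal F$, possibly empty. At time $t\ge0$, call $K\in\mathcal K_{2t}$ *far* if $d(K,O)>2t$. Let $\mathcal P_t$ consist of the far components and one further class $K_0$, which holds $O$ and all remaining clients. For $K\in\mathcal P_t$, let $S_t(K)=\{v\in V:d(v,K)\le t\}$. Distinct classes are more than $2t$ apart, so these sets are disjoint.

**Lemma 1** *For all edge weights $\omega\ge0$,*
$$\int_0^\infty\sum_{K\in\mathcal P_t}\omega\big(\delta(S_t(K))\big)\,dt\le\sum_e c_e\omega_e .$$

**Proof:** Let $\tau(v)=d(v,D\cup O)$. A vertex $v$ lies in none of the sets before time $\tau(v)$. From then on it lies in the set of the class containing its nearest member of $D\cup O$.

Take an edge $e=ab$ with $\tau(a)\le\tau(b)$, and put $t^*=(\tau(a)+c_e+\tau(b))/2$. Note that $t^*\ge\tau(b)$. The edge crosses no set before time $\tau(a)$, one set during $[\tau(a),\tau(b))$, and at most two sets during $[\tau(b),t^*)$. For $t\ge t^*$ it crosses none, because the members of $D\cup O$ nearest to $a$ and to $b$ are within $2t$ of each other and so share a class. The coefficient of $\omega_e$ on the left is therefore at most $\tau(b)-\tau(a)+2(t^*-\tau(b))=c_e$. □

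**Lemma 2** *If a feasible solution opens $O$ and has cable cost $C$, then*
$$\mathrm{rad}(O)\le C\qquad\text{and}\qquad \mathrm{mst}(O)+\mathrm{rad}(O)\le 2C.$$

**Proof:** Orient each edge in the direction of its net flow, and let $x_e$ be that net flow divided by $u$. Then $0\le x_e\le z_e$. At each vertex outside $O$, the net outflow of $x$ is the total weight $w$ of the clients there. Therefore
$$\mathrm{rad}(O)=\sum_{e=(a,b)}x_e\big(d(a,O)-d(b,O)\big)\le\sum_e c_ex_e\le C. \tag{2}$$

We apply Lemma 1 with $\omega_e=2z_e-x_e$. Note that $\omega_e\ge x_e$.

Fix $t$ and a far component $K$. The set $S_t(K)$ contains no open facility, and its clients are exactly those of $K$. If $x_{\rm out}$ and $x_{\rm in}$ are the flows leaving and entering it, then $x_{\rm out}-x_{\rm in}=w(K)>0$. In particular, some outgoing edge has a cable. The outgoing edges thus have $\omega$-weight at least $2-x_{\rm out}$, and the incoming edges have $\omega$-weight at least $x_{\rm in}$. Hence
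$$\omega\big(\delta(S_t(K))\big)\ge 2-w(K).$$
The set $S_t(K_0)$ contains all open facilities and no client of a far component. All the demand of the far components must enter it, so
$$\omega\big(\delta(S_t(K_0))\big)\ge x\big(\delta(S_t(K_0))\big)\ge\sum_{K\text{ far}}w(K).$$

When we add these inequalities, the demands cancel. The integrand of Lemma 1 is therefore at least twice the number of $K\in\mathcal K_{2t}$ with $d(K,O)>2t$. By (1), its integral is at least $\mathrm{mst}(O)$. So $\mathrm{mst}(O)\le 2C-\sum_ec_ex_e$, and (2) completes the proof. □

We next extend both costs to fractional choices of facilities. A *fractional opening* is a vector $y\in[0,1]^{\mathcal F}$ with $y(\mathcal F)\ge1$. Define $\phi(y)=\sum_j\phi_jy_j$ and
$$h_i(y)=\int_0^\infty\big(1-y(B(i,t))\big)^+dt,\qquad \mathrm{rad}(y)=\sum_{i\in D} w_ih_i(y),$$
$$\mathrm{mst}(y)=\int_0^\infty\sum_{K\in\mathcal K_t}\big(1-y(B(K,t))\big)^+dt .$$
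On indicator vectors these agree with the earlier definitions. The integrands change only at values of $t$ that are distances in $G$, and they vanish beyond the diameter. So any nonnegative combination of $\phi(y)$, $\mathrm{mst}(y)$ and $\mathrm{rad}(y)$ can be minimized by a linear program of polynomial size, with one extra variable for each term $(\cdot)^+$.

### 2.4 Algorithm

The rounding procedure takes a fractional opening $y$ and rational parameters $\gamma\ge2.3$ and $\lambda\ge0$. Throughout, we put
$$p=e^{-\gamma},\qquad q=\frac1{1.3}=\frac{10}{13},\qquad \eta=\gamma-1.3\ge1 .$$
The Cluster phase rounds $1.3y$ to a set $A_1$, which guarantees a facility near every client. The Tree phase rounds $\eta y$ to a set $A_2$, which guarantees a facility near every component that has a full unit of $y$ close by. Each phase also makes it less likely that the other's guarantee is needed.

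**A random experiment for the Cluster phase.** Ignore facilities with $y_j=0$, and split the others into co-located copies that share their $y$-value. We do this so that every copy has value in $(0,\frac12]$, and every client $i$ has sets of copies $N_i\subseteq U_i$ with
$$y(N_i)=q,\qquad y(U_i)=1,$$
where no copy outside either set is closer to $i$ than a copy inside it. To achieve this, view facility $j$ as an interval of length $y_j$ and cut it in half. Then, for each client, line up the intervals by distance and cut at total lengths $q$ and 1. This creates polynomially many copies. Let
$$m_i=\max_{j\in N_i}d(i,j),\qquad \mu_i=\sum_{j\in N_i}1.3\,y_j\,d(i,j).$$

Scan the clients in nondecreasing order of $m_i+\mu_i$. Make $i$ a *center* if $N_i$ is disjoint from $N_{i'}$ for all earlier centers $i'$. For each center $i$, pick exactly one copy in $N_i$, choosing $j$ with probability $1.3y_j$. Pick each copy $j$ that belongs to no center's set with probability $1.3y_j$. All these choices are independent.

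Let $A_1$ be the set of facilities with a picked copy, and let $\alpha(B)=\Pr[A_1\cap B=\emptyset]$. By independence and $1-a\le e^{-a}$, every set $P$ of copies satisfies
$$\Pr[\text{no copy in }P\text{ is picked}]\le e^{-1.3\,y(P)}. \tag{3}$$

**A laminar family for the Tree phase.** This phase works with the original facilities. Fix a nearest client $\nu(j)$ for each facility $j$. For $t\ge 0$ and $K\in\mathcal K_t$, let
$$J(K,t)=\{j\in\mathcal F:\ \nu(j)\in K,\ d(j,\nu(j))\le t\}.$$
The partitions $\mathcal K_t$ coarsen as $t$ grows, so these sets form a laminar family $\mathcal L$. It contains $\mathcal F$. Moreover,
$$B(K,t/2)\subseteq J(K,t)\subseteq B(K,t). \tag{4}$$
For the first inclusion, suppose $d(j,i)\le t/2$ with $i\in K$. Then $d(j,\nu(j))\le t/2$, so $d(i,\nu(j))\le t$ and $\nu(j)\in K$.

The phase maintains a vector $\xi\in[0,1]^{\mathcal F}$, initially $\xi_j=\min\{1,\eta y_j\}$. Write $\Pi(B)=\prod_{j\in B}(1-\xi_j)$. For the initial vector and all sets $B,J\subseteq\mathcal F$,
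$$\Pi(B)\le e^{-\eta\,y(B)}\qquad\text{and}\qquad(1-\xi(J))^+\le(1-y(J))^+. \tag{5}$$

**The potential.** All choices are made deterministically, guided by the following quantities:
$$H_i=\int_0^\infty\alpha(B(i,t))\,\Pi(B(i,t))\,dt,$$
$$M=\int_0^\infty\sum_{K\in\mathcal K_t}\alpha(B(K,t))\,\min\Big\{\Pi(B(K,t)),\ \big(1-\xi(J(K,t))\big)^+\Big\}\,dt,$$
$$\Psi=E[\text{opening cost of the picked copies}]+\phi(\xi)+M+\lambda\sum_{i\in D} w_iH_i .$$
Once some choices of the experiment have been fixed, $\alpha$ and the expectation are conditioned on them. Each $\alpha(B)$ is an explicit product of rationals, and $\alpha(\mathcal F)=0$. Thus $\Psi$ is finite and computable in polynomial time. Figure 1 gives the full algorithm.

> **Algorithm Joint-CCFL**
>
> **LP phase:**
> - Find a fractional opening $y$ minimizing $2.3\,\phi(y)+1.1003\,\mathrm{mst}(y)+1.2006\,\mathrm{rad}(y)$.
> - Set $\gamma=2.3$ and $\lambda=1$. Set up the experiment, the family $\mathcal L$ and the vector $\xi$.
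>
> **Cluster phase:**
> - Fix the independent choices of the experiment one at a time, each to an outcome that minimizes $\Psi$. This determines $A_1$.
>
> **Tree phase:**
> - While $\xi$ has at least two fractional coordinates:
>   - Take an inclusion-minimal set of $\mathcal L$ with at least two fractional coordinates, and let $j,j'$ be two of them.
>   - Consider the maximal segment in $[0,1]^{\mathcal F}$ obtained by varying $\xi_j$ and $\xi_{j'}$ with their sum fixed. Move $\xi$ to an endpoint that minimizes $\Psi$.
> - If a fractional coordinate remains, set it to 0 or 1, whichever gives smaller $\Psi$.
> - Let $A_2=\{j:\xi_j=1\}$.
>
> **Merge phase:**
> - Open $A=A_1\cup A_2$, and install cables as in Lemma 3.

*Figure 1: The algorithm for CCFL*

### 2.5 Analysis

We start with the Merge phase. The bound is known, and we include a short proof.

**Lemma 3 (due to Hassin, Ravi and Salman [11]; see also [15])** *Given a nonempty $A\subseteq\mathcal F$, one can find in polynomial time a feasible solution that opens $A$ and has cable cost at most $\mathrm{mst}(A)+\mathrm{rad}(A)$.*

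**Proof:** Let $T$ be the tree defining $\mathrm{mst}(A)$, rooted at $r$, and let $T_i$ be the set of clients in the subtree of $i$. Minimize $\sum_is_i\,d(i,A)$ subject to $s\ge0$ and
$$\lfloor w(T_i)\rfloor\le s(T_i)\le\lceil w(T_i)\rceil\qquad\text{for all } i\in D.$$
The vector $s=w$ is feasible and has value $\mathrm{rad}(A)$. The sets $T_i$ are laminar, so the constraint matrix is totally unimodular and we can find an integral optimum $s$.

Install one cable on each edge of $T$, and $s_i$ further cables from $i$ to $r$. Send $us_i$ units over the latter. Send $u(w(T_i)-s(T_i))$ units from $i$ to its parent, where a negative amount means flow in the opposite direction. This flow is integral and respects all capacities, and its net outflow at $i$ is $uw_i$.

Decompose it into paths from the clients to $r$, discarding cycles. Finally, replace each edge $ii'$ by a shortest path in $G$, and each edge $ir$ by a shortest path from $i$ to $A$. □

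**Lemma 4** *The Cluster and Tree phases run in polynomial time, and $\phi(A)+\mathrm{mst}(A)+\lambda\,\mathrm{rad}(A)$ is at most the initial value of $\Psi$.*

**Proof:** In the Cluster phase, the current value of $\Psi$ is the expectation of its value after the next choice. So the best outcome does not increase it.

Each step of the Tree phase makes at least one more coordinate integral. We show that $\Psi$ is concave on the segment used in the step, so that the better endpoint does not increase it. A minimum of concave functions is concave, and hence it suffices to consider $\Pi(B)$ for $B\subseteq\mathcal F$ and $(1-\xi(J))^+$ for $J\in\mathcal L$.

If $B$ contains both $j$ and $j'$, then along the segment $\Pi(B)$ is a nonnegative multiple of $(1-\xi_j-s)(1-\xi_{j'}+s)$, which is concave in $s$. Otherwise $\Pi(B)$ is affine.

If $J$ contains both or neither of $j,j'$, then $\xi(J)$ is constant. Suppose $J$ contains just one of them, say $j$. By laminarity, $J$ is a proper subset of the chosen minimal set, so $j$ is its only fractional coordinate. Then $(1-\xi(J))^+$ is either identically 0 or equal to $1-\xi_j$ on the segment. For the same reasons, all these functions are affine in the final single-coordinate step.

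At the end, $\alpha(B)$ and $\Pi(B)$ are the indicators that $A_1$ and $A_2$, respectively, miss $B$. Since $J(K,t)\subseteq B(K,t)$, the minimum in $M$ equals $\Pi(B(K,t))$. Thus $H_i=d(i,A)$, and $M=\mathrm{mst}(A)$ by (1). The first two terms of $\Psi$ add up to at least $\phi(A)$. □

From now on, $H_i$ and $M$ denote initial values. The first two terms of $\Psi$ initially add up to at most $(1.3+\eta)\phi(y)=\gamma\phi(y)$. The next lemma adapts the analysis of Byrka and Aardal [4] to our setting, in which the clusters are formed at scale 1.3 instead of $\gamma$.

**Lemma 5** *For every client $i$, we have $H_i\le(1+2p)\,h_i(y)$.*

**Proof:** Let $g(t)$ be the integrand of $H_i$, and let $b(t)=\min\{1,y(B(i,t))\}$. Then $h_i(y)=\int_0^\infty(1-b(t))\,dt$, and $g(t)\le e^{-\gamma b(t)}$ by (3) and (5). Write $m=m_i$ and $\mu=\mu_i$, and put
$$Z=2m+\mu,\qquad I=\int_m^\infty(1-b(t))\,dt=\sum_{j\in U_i}y_j\,(d(i,j)-m)^+ .$$
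We first prove that
$$H_i\le\int_0^\infty\big(e^{-\gamma b(t)}-p\big)\,dt+pZ+0.603\,I. \tag{6}$$
The integrand here is nonnegative. There is a center $k$, possibly $i$ itself, with $N_k\cap N_i\ne\emptyset$ and $m_k+\mu_k\le m+\mu$. Let $\Delta=d(i,k)$. Then $\Delta\le m+m_k$, and so $\Delta+\mu_k\le Z$.

*Case 1: $\Delta\le m+\mu_k$.* Every copy in $N_k$ is within $\Delta+m_k\le Z$ of $i$, and one of them is picked. So $g(t)=0$ for $t\ge Z$, and (6) follows.

*Case 2: $\Delta>m+\mu_k$.* Define
$$L=\min\Big\{Z,\ \max_{j\in U_i}d(i,j)\Big\},\qquad P=\{j\in U_i:d(i,j)\le L\}.$$
Then $N_i\subseteq P$, and every copy outside $P$ is at distance at least $L$ from $i$. Put $a=1.3\,y(N_k\cap P)\le1$ and $\pi=e^{a-\gamma y(P)}$.

For $t\ge L$, the set $A_1$ misses $B(i,t)$ only if no copy in $P\setminus N_k$ is picked and the copy picked in $N_k$ is farther than $t$ from $i$. These two events are independent. By (3) and (5), $g(t)$ is at most $\pi$ times the probability of the second. Integrating,
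$$\int_L^\infty g(t)\,dt\le\pi\sum_{j\in N_k\setminus P}1.3\,y_j\,\big(d(i,j)-L\big). \tag{7}$$

We have $d(i,j)\le\Delta+d(k,j)\le Z+d(k,j)-\mu_k$. Also $\sum_{j\in N_k}y_j(d(k,j)-\mu_k)=0$ by the definition of $\mu_k$. So the sum in (7) is at most
$$(1-a)(Z-L)+\sum_{j\in N_k\cap P}1.3\,y_j\,\big(\mu_k-d(k,j)\big).$$
By the case assumption, $\mu_k-d(k,j)\le\mu_k-\Delta+d(i,j)\le d(i,j)-m$. The last sum is therefore at most $1.3I$.

Since $y(P)\ge q$, we have $1.3\pi\le1.3\,e^{1-2.3q}<0.603$. If $Z>L$, then $P=U_i$, and so $\pi(1-a)=p\,e^a(1-a)\le p$. Hence
$$H_i\le\int_0^Le^{-\gamma b(t)}dt+p(Z-L)+0.603\,I,$$
which implies (6).

Now $b(t)<q$ holds exactly when $t<m$, and $\mu=\int_0^m(1-b(t)/q)\,dt$. The right side of (6) thus equals
$$\int_0^m\Big(e^{-\gamma b}+2p-\frac{pb}{q}\Big)dt+\int_m^\infty\Big(e^{-\gamma b}-p+0.603(1-b)\Big)dt,$$
where $b=b(t)$. We show that both integrands are at most $(1+2p)(1-b)$.

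The first is convex in $b\in[0,q]$, and equality holds at $b=0$. At $b=q$ the required inequality is $e^{-\gamma q}+\frac7{13}p\le\frac3{13}$. Its left side decreases in $\gamma$, and at $\gamma=2.3$ it is below $0.171+0.054<\frac3{13}$.

In the second integrand, $b\in[q,1]$. Since $\gamma e^{-\gamma q}$ decreases for $\gamma\ge2.3$, we have
$$e^{-\gamma b}-p\le\gamma e^{-\gamma q}(1-b)\le0.393\,(1-b).$$
This integrand is therefore at most $0.996(1-b)$. □

For the tree cost, we use (4) as follows. Fractional facilities near a component at threshold $t/2$ lie in a single set of $\mathcal L$ at threshold $t$. This lets us charge the rounding loss at $t$ to the fractional cost at $t/2$.

**Lemma 6** *The initial value of $M$ satisfies*

*(a) $\displaystyle M\le\int_0^\infty\sum_{K\in\mathcal K_t}\big(1-y(B(K,t/2))\big)^+dt$, and*

*(b) $M\le(1+p)\,\mathrm{mst}(y)$.*

**Proof:** Part (a) follows from $\alpha\le1$, (4) and (5).

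For (b), let $b(K,t)=\min\{1,y(B(K,t))\}$. For each $K\in\mathcal K_t$, choose a component $K'\in\mathcal K_{t/2}$ contained in $K$. Write $b=b(K,t)$ and $a=b(K',t/2)$. By (3), (4) and (5), the term of $K$ in the integrand of $M$ is at most
$$X=e^{-1.3b}\min\{e^{-\eta b},\,1-a\}.$$
Define $\beta(a)=e^{-1.3}\min\{e^{-\eta},1-a\}\ge0$. We claim that
$$X\le e^{-\gamma b}-p+\beta(a). \tag{8}$$
If $1-a\ge e^{-\eta}$, then $\beta(a)=p$ and (8) is clear. Otherwise,
$$X-\beta(a)\le(e^{-1.3b}-e^{-1.3})(1-a)\le(e^{-1.3b}-e^{-1.3})\,e^{-\eta}\le e^{-\gamma b}-p .$$

For a fixed $t$, distinct components $K$ have distinct $K'$. Sum (8) over $K$ and integrate, substituting $t$ for $t/2$ in the terms with $\beta$. This gives
$$M\le\int_0^\infty\sum_{K\in\mathcal K_t}\psi\big(b(K,t)\big)\,dt,\qquad\text{where }\ \psi(b)=e^{-\gamma b}-p+2\beta(b).$$

It remains to check that $\psi(b)\le(1+p)(1-b)$ on $[0,1]$. Let $b_0=1-e^{-\eta}$. The function $\psi$ is convex on $[0,b_0]$ and on $[b_0,1]$, and equality holds at $b=0$ and $b=1$. So only $b_0$ needs checking. Since $\eta\ge1$, we have $\gamma e^{-\eta}=(\eta+1.3)e^{-\eta}\le2.3/e<0.85$. Therefore
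$$\psi(b_0)=e^{-\gamma b_0}+p=e^{-\eta}\big(e^{-1.3+\gamma e^{-\eta}}+e^{-1.3}\big)\le e^{-\eta}(0.64+0.28)<1-b_0 .\qquad\square$$

Lemmas 4 and 5 show that, for any fractional opening $y$ and any admissible $\gamma$ and $\lambda$, the rounding returns a set $A$ with
$$\phi(A)+\mathrm{mst}(A)+\lambda\,\mathrm{rad}(A)\ \le\ \gamma\,\phi(y)+M+\lambda(1+2p)\,\mathrm{rad}(y). \tag{9}$$

**Theorem 1** **Algorithm Joint-CCFL** *is a deterministic polynomial time 2.301-approximation algorithm for CCFL.*

**Proof:** Let an optimal solution open $O$ and have cable cost $C$. We have $p=e^{-2.3}<0.1003$. By Lemma 3, (9) and Lemma 6(b), our solution costs at most
$$2.3\,\phi(y)+1.1003\,\mathrm{mst}(y)+1.2006\,\mathrm{rad}(y).$$
The LP phase minimizes this expression, and the indicator vector of $O$ is a candidate. By Lemma 2, the cost is therefore at most
$$2.3\,\phi(O)+1.1003\big(\mathrm{mst}(O)+\mathrm{rad}(O)\big)+0.1003\,\mathrm{rad}(O)\ \le\ 2.3\,\phi(O)+2.3009\,C.\qquad\square$$

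**Corollary 1** *If there is only one facility, or if all facilities are free, then CCFL has a deterministic polynomial time 2-approximation.*

**Proof:** Some optimal solution opens all of $\mathcal F$. Apply Lemmas 2 and 3 with $O=A=\mathcal F$. □

### 2.6 IP formulation and its gap

We now consider the formulation of Ravi and Sinha [15] for unit demands, with undirected cable variables. It has nonnegative integer variables $y_j$ and $z_e$, and an integral flow $f^i$ for each client. We write $f^i_e$ for the amount of $f^i$ on $e$, counting both directions.

$$
\begin{array}{lll}
\min & \sum_j\phi_jy_j+\sum_ec_ez_e & (IP_{CCFL})\\[2pt]
& f^i\text{ carries one unit from } i \text{ to }\mathcal F,\text{ at most } y_j \text{ of it to each } j & \forall i\in D\\[2pt]
& \sum_if^i_e\le uz_e & \forall e\in E\\[2pt]
& z(\delta(S))+y(S\cap\mathcal F)\ge1 & \forall S\subseteq V\text{ containing a client}
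\end{array}
$$

**Theorem 2** *The integrality gap of $IP_{CCFL}$ is at least 3 and at most 3.091.*

**Proof:** *Upper bound.* Let $(y,z,f)$ be feasible for the linear relaxation, and put $C=\sum_ec_ez_e$. We may assume $y\le1$, so that $y$ is a fractional opening.

At least $1-y(B(i,t))$ units of $f^i$ travel farther than $t$. Hence $h_i(y)\le\sum_ec_ef^i_e$, and the capacity constraints give $\mathrm{rad}(y)\le C$.

Next apply Lemma 1 with $O=\emptyset$ and $\omega=z$. Every $K\in\mathcal K_{2t}$ is far, and the cut constraints give $z(\delta(S_t(K)))\ge(1-y(B(K,t)))^+$. Thus
$$\int_0^\infty\sum_{K\in\mathcal K_{2t}}\big(1-y(B(K,t))\big)^+dt\le C,$$
and Lemma 6(a) yields $M\le2C$.

Round $y$ with $\gamma=3.091$ and $\lambda=1$, for which $2p<0.091$. By (9) and Lemma 3, we obtain an integral solution of cost at most $\gamma\phi(y)+(3+2p)C\le3.091\,(\phi(y)+C)$.

*Lower bound.* Let $k\ge2$ and $u=4k^3$. Take two vertices $s$ and $s'$ with $ku/2$ clients each, and $k$ facilities of cost 2. Join each of $s,s'$ to each facility by its own path of $k$ edges of cost $1/k$. Call these $2k$ paths *spokes*, and place one client at each of their interior vertices.

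Set $y_j=1/k$ for all facilities and $z_e=\frac12+\frac1{2k}$ for all edges. Let each client at $s$ or $s'$ send $1/k$ along each spoke at its vertex. This puts $u/2$ units on every edge. There are fewer than $2k^2=u/(2k)$ other clients, so the remaining capacity lets each of them send $1/k$ to every facility along simple paths. The cut constraints hold because the graph is 2-edge-connected and $y(\mathcal F)=1$. The relaxation thus has value at most $k+3$.

Now take an integral solution with $\ell$ open facilities. At most one edge of a spoke can be without a cable, since otherwise an interior client is cut off. So each spoke costs at least $1-1/k$.

The path of each client at $s$ or $s'$ ends by traversing one of the $2\ell$ spokes at open facilities. If $ug_\sigma$ of these paths end with spoke $\sigma$, then $\sigma$ costs at least $g_\sigma\ge(1-1/k)+(g_\sigma-1)$. Since $\sum_\sigma g_\sigma=k$, the total cost is at least
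$$2\ell+2k(1-1/k)+(k-2\ell)=3k-2 .$$
The ratio $(3k-2)/(k+3)$ tends to 3. □

In particular, Theorem 1 could not have been proved by comparison with this relaxation.

### 2.7 Non-uniform demands

Let the clients now have arbitrary positive integer demands $uw_i$. If demands may be split, the proofs of Theorem 1 and Corollary 1 apply unchanged.

In the unsplittable version, the whole demand of a client must go to one facility. As before, the cables on an edge pool their capacity. Our solutions will in fact send each client's demand along a single path. Only the Merge phase needs a new argument.

**Lemma 7 (after Hassin, Ravi and Salman [11])** *Given a nonempty $A\subseteq\mathcal F$, one can find in polynomial time a solution that opens $A$, routes each client along a single path, and has cable cost at most $\mathrm{mst}(A)+2\,\mathrm{rad}(A)$.*

**Proof:** Install one cable on each edge of the tree $T$ of Lemma 3. Give each client with $w_i\ge\frac12$ its own $\lceil w_i\rceil\le2w_i$ cables to $r$. Call the other clients *small*.

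Process the clients from the leaves of $T$ upward. Each client $v$ passes to its parent a *parcel*, which is a possibly empty set of small clients of total weight below $\frac12$. To form it, start with the parcels of the children of $v$, together with the parcel $\{v\}$ if $v$ is small. While their total weight is at least $\frac12$, remove parcels one at a time until the removed weight first reaches $\frac12$, and declare the removed clients a *group*. The union of the parcels that remain is the parcel of $v$. Every group has weight in $[\frac12,1)$.

In each group $Q$, choose a member nearest to $A$ and install one cable from it to $r$. This cable costs at most $2\sum_{i\in Q}w_i\,d(i,A)$. The members of $Q$ travel along $T$ to the chosen member and then use this cable. Parcels that reach $r$ are routed to $r$ along $T$. The cost bound follows.

For feasibility, consider the edge from $v$ to its parent. A group that lies inside $T_v$ or is disjoint from $T_v$ does not use it. Any other group meets $T_v$ in exactly the parcel of $v$, so there is at most one such group. The edge therefore carries either part of that one group, or just the parcel of $v$ on its way to $r$. In both cases its load is below $u$. Finally, replace edges by shortest paths as in Lemma 3, and shortcut each client's walk to a path. □

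**Theorem 3** *CCFL with arbitrary positive integer demands has a deterministic polynomial time approximation algorithm with ratio 2.301 for splittable demands, and one with ratio 3.204 for unsplittable demands. With only one facility, or with free facilities, the ratios are 2 and 3 respectively.*

**Proof:** Only the unsplittable case remains. Let an optimal solution open $O$ and have cable cost $C$. It is also a feasible splittable solution, so Lemma 2 applies to it.

Take $\gamma=3.204$ and $\lambda=2$, for which $p<0.0407$. Choose $y$ to minimize
$$3.204\,\phi(y)+1.0407\,\mathrm{mst}(y)+2.1628\,\mathrm{rad}(y),$$
round it, and apply Lemma 7. By (9) and Lemma 6(b), the cost of the solution is at most this minimum. By Lemma 2, the minimum is at most
$$3.204\,\phi(O)+1.0407\big(\mathrm{mst}(O)+\mathrm{rad}(O)\big)+1.1221\,\mathrm{rad}(O)\le3.204\,\phi(O)+3.2035\,C .$$
With one facility or free facilities, take $A=O=\mathcal F$. Lemmas 7 and 2 then bound the cable cost by $\mathrm{mst}(O)+2\,\mathrm{rad}(O)\le3C$. □

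## 3 Open questions

The approximability of CCFL now lies between 1.463 and 2.301. Our ratio is 2 when the facilities are given, and choosing them adds $3e^{-\gamma}$. Can a ratio of 2 be reached in general? Our accounting never credits the flow that the tree cables themselves carry toward a facility, and this seems the natural place to look for savings.

It would also be of interest to decide whether the integrality gap of $IP_{CCFL}$ is exactly 3, and whether Lemma 2 has an analogue for several cable types that lowers the constants of [19].
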